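# A SHARP GENERALIZATION THRESHOLD FOR DELAYED ERROR COMPENSATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Delayed and Temporally Sparse (DTS) update hides network latency by applying local gradients at once and exchanging them for global averages later. We determine when this preserves *test* accuracy in the worst case, for convex, $L$-smooth, Lipschitz losses, $n$ i.i.d. examples, a constant learning rate $\gamma\le 1/L$ and no momentum. Every periodic linear compensation rule that hides latency and settles in finite time has a **sharp threshold** $\gamma L\lambda=1$, where $\lambda$ is an explicit spectral constant. Fix the rule and $\gamma L$, and take full local gradients on $2\le J\le\sqrt n$ workers. Below the threshold the excess risk is $O(n^{-1/2})$. Above it, there is a problem of polynomial dimension on which the training loss tends to zero, yet every iterate and every average of iterates has excess risk $\Omega(1/\log^2 n)$. For delayed update with $\gamma L<1$ this order is tight. With a delay of $\tau$ steps, the threshold of DTS is $\gamma L=\Theta(1/\tau)$ at every temporal sparsity. Spreading each correction over $\Theta(\tau\sqrt{1+\gamma L\tau})$ steps removes the failure, and no rule in the class can do with a shorter order.

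## 1 INTRODUCTION

When training data sit on several continents, one round of averaging can take longer than a gradient step. *Distributed Training Across the World* (Zhu et al., 2019) offers two remedies. *Delayed update* uses a local gradient until the global average arrives and then compensates for the difference. *Temporally sparse update* compensates once every $p$ steps. That paper proves the same convergence bound for both. It also reports that their combination, DTS, nearly preserves ImageNet accuracy at the synchronous learning rate.

For workers that reuse fixed datasets, the convergence bound concerns the training loss, while the accuracy claim concerns new data. On smooth convex losses, synchronous training generalizes at every learning rate up to $1/L$ (Hardt et al., 2016). One might expect DTS to inherit this guarantee, because its average model takes plain gradient steps, with no stale gradients.

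We show that it does not, and we find how far any linear compensation can go. Our contributions, in the setting of the abstract, are as follows.

- We give the exact learning-rate threshold for generalization of every periodic, finite-span linear rule that hides latency. Above it, excess risk $\varepsilon$ can require $\exp(\Omega(\varepsilon^{-1/2}))$ examples, even with ideal early stopping and averaging.
- We separate the two halves of DTS. Temporally sparse update generalizes for all $\gamma L\le1$. Delayed update can overfit once $\gamma L\tau$ exceeds a value that tends to $4.603\ldots$ as $\tau$ grows. Combining the two changes this threshold by at most a constant factor.
- We optimize over rules. To hide latency $\tau$ at $\gamma=1/L$, it is necessary and sufficient to spread each correction over order $\tau^{3/2}$ steps.

These are worst-case results in high dimension. They do not contradict the convergence theorems or the experiments of Zhu et al. (2019).

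## 2 RELATED WORK

**Overlapping communication with computation** is also studied by Wang et al. (2020), Zhu et al. (2021) and Maziane et al. (2026). These works bound optimization error. We know of no earlier generalization lower bound for such methods.

**Algorithmic stability** (Bousquet & Elisseeff, 2002) gives risk bounds for SGD (Hardt et al., 2016) and for local SGD (Lei et al., 2023). The latter is temporally sparse update without momentum, so its good behavior is known. Regatti et al. (2019) and Deng et al. (2023) give upper bounds for stale gradients applied to one shared model. Our upper bound covers compensation rules, whose updates need not be nonexpansive.

**Instability of gradient methods** is the closest earlier topic. Attia & Koren (2021) show that Nesterov's method is exponentially unstable on smooth convex losses, by realizing a bad sequence of Hessians along a trajectory. We borrow that idea. Their bounds concern stability rather than risk, and their growth comes from momentum. Ours comes from disagreement between workers.

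**Overfitting in convex learning** is known for empirical risk minimizers (Feldman, 2016), for gradient descent on nonsmooth losses (Amir et al., 2021; Livni, 2024; Schliserman et al., 2024), and for sharpness-aware methods on smooth losses (Schliserman et al., 2025). From this literature we take nearly orthogonal bad directions and the device of writing the sample into the iterate.

## 3 APPROACH

We first put all compensation rules in one form. The notation is:

- $J$: number of workers, each holding $m$ examples, with $n=Jm$.
- $w_{k,j}$, $g_{k,j}$: weights and gradient of worker $j$ at step $k$, with $w_{0,j}=0$.
- $\bar w_k$, $\bar g_k$: their averages over workers.
- $q_{k,j}=g_{k,j}-\bar g_k$: the error that compensation must remove.

A **compensation rule** is a real matrix $A=(A_{ki})_{k,i\in\mathbb Z}$. It defines the algorithm

$$w_{k,j}=w_{0}-\gamma\sum_{i=0}^{k-1}\big(\bar g_i+A_{ki}\,q_{i,j}\big).\tag{1}$$

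We require a period $p$, meaning $A_{k+p,i+p}=A_{ki}$, and a finite **span** $R$, meaning $A_{ki}=0$ unless $1\le k-i\le R$. The rule **hides latency $\tau$** if $A_{ki}=1$ whenever $1\le k-i\le\tau$, so that $\bar g_i$ is not needed during those steps. Write $\|A\|$ for the operator norm on $\ell^2(\mathbb Z)$, and define

$$\lambda(A)=\sup\Big\{-\sum_{k,i}A_{ki}\alpha_k\alpha_i:\ \alpha\text{ real and finitely supported},\ \sum_k\alpha_k^2=1\Big\}.$$

If $A_{ki}=a_{k-i}$, Parseval's identity gives $\lambda=-\min_x\sum_l a_l\cos lx$.

### 3.1 DELAYED AND TEMPORALLY SPARSE UPDATE

DTS has $A_{ki}=1$ for $p\lfloor (k-\tau)/p\rfloor\le i<k$, and $A_{ki}=0$ otherwise. Temporally sparse update is the case $\tau=0$. Delayed update is the case $p=1$, where $\tau=t-1$ in Eq. 3 of Zhu et al. (2019).

**Proposition 1.** *Temporally sparse update has $\lambda\le\frac12$. Delayed update has $\lambda/\tau\to-\min_{x>0}\frac{\sin x}{x}=0.2172\ldots$ as $\tau\to\infty$. For all $\tau,p\ge1$, DTS has $\frac12+\frac{\tau}{15}\le\lambda\le2\tau$.*

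### 3.2 TAPERED UPDATE

DTS removes each error in a single step. We can instead remove it gradually. Fix $R\ge\tau$. Let $y\in\ell^2(\mathbb Z)$ be the unit vector proportional to $\sin\frac{\pi(i+1)}{R+2}$ for $0\le i\le R$ and zero elsewhere. **Tapered update** is the rule $A_{ki}=a_{k-i}$ with

$$a_l=1\quad(1\le l\le\tau),\qquad a_l=\sum_i y_iy_{i+l}\quad(\tau<l\le R).$$

The tail is the classical Fejér–Korovkin window. All weights lie in $[0,1]$, so $\|A\|\le R$. The rule communicates exactly as delayed update does, and stores $R$ past vectors.

## 4 RESULTS

### 4.1 SETTINGS

All $n$ examples are i.i.d. Let $F(w)=\mathbb E_z\,\ell(w,z)$ be the population risk, $F^*$ its minimum, and $f_j$ the average loss on the examples of worker $j$.

**Assumption 1.** *Each $\ell(\cdot,z):\mathbb R^d\to\mathbb R$ is convex, $L$-smooth and $LD$-Lipschitz. The risk $F$ has a minimizer $w^*$ with $\|w^*\|\le D$.*

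We rescale to $L=D=1$, so $\gamma$ stands for $\gamma L$ and risks are in units of $LD^2$. Throughout, Assumption 1 holds and $0<\gamma\le1$. *Full local gradients* means $g_{k,j}=\nabla f_j(w_{k,j})$.

### 4.2 THE THRESHOLD

**Theorem 1 (below the threshold).** *Suppose $\theta=\gamma\max\{\lambda(A),\frac12\}<1$. Run $N=\lceil\sqrt n/\gamma\rceil$ steps with full local gradients and let $\hat w=\frac1N\sum_{k<N}\bar w_k$. Then, with $C_\theta$ depending only on $\theta$,*

$$\mathbb EF(\hat w)-F^*\le C_\theta\Big(\frac1{\sqrt n}+\frac{(1+\gamma\|A\|)^2}{m}\Big).$$

For a fixed rule and $J\le\sqrt n$, this is $O(n^{-1/2})$.

**Theorem 2 (above the threshold).** *Suppose $A$ hides latency $\tau\ge1$ and $\gamma\lambda(A)>1$. There are $c,C>0$, depending only on $A$ and $\gamma$, with the following property. For all $J\ge2$ and $m,s\ge1$ there is a problem of dimension at most $Csn^6$, with $\ell\ge0$ and $F^*=0$, on which (i) and (ii) hold with probability at least $1-1/n$. They hold for every choice of nonempty mini-batches in which each worker uses all its examples during the first $s$ steps.*

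*(i) After $C(s+\log n)$ steps all workers agree, and the loss on every training example tends to zero geometrically.*

*(ii) Every $w$ in the convex hull of all the iterates $w_{k,j}$ has $F(w)\ge c/(s+\log n)^2$.*

Full local gradients give $s=1$. With mini-batches, the bound exceeds $n^{-1/2}$ as long as an epoch has $o(n^{1/4})$ steps.

### 4.3 RESULTS OF DELAYED UPDATE

By Proposition 1, the threshold of delayed update is $\gamma=(4.603\ldots+o(1))/\tau$. At $t=20$, the largest delay tested by Zhu et al. (2019), it is $\gamma\approx0.21$. The next result matches Theorem 2 when $s=1$ and $J\le\sqrt n$.

**Theorem 3.** *Run delayed update with $\tau\ge1$, $\gamma<1$, $m\ge16$ and full local gradients. Let $K=\lfloor\frac14\log_2m\rfloor$ and $\hat w=K^{-2}\sum_{N=K^2}^{2K^2-1}\bar w_N$. Then $\mathbb EF(\hat w)-F^*\le C/\log^2m$, where $C$ depends only on $\tau$ and $\gamma$.*

### 4.4 THE BEST POSSIBLE COMPENSATION

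**Theorem 4.** *Let $R\ge\tau\ge1$. Every rule of span $R$ that hides latency $\tau$ has $\lambda\ge\frac12+\frac{\tau^3}{24R^2}$. Tapered update has $\lambda\le\frac12+\frac{5\tau^3}{R^2}$.*

**Corollary 5.** *Every rule that hides latency $\tau\ge1$ with span $R\le\sqrt{\gamma\tau^3/24}$ overfits as in Theorem 2. Tapered update with $R=\max\{\tau,\lceil\sqrt{20\gamma\tau^3}\,\rceil\}$, run as in Theorem 1, has expected excess risk at most $C\big(n^{-1/2}+(1+\gamma\tau)^3/m\big)$ for an absolute constant $C$.*

Indeed, $\gamma\lambda>1$ in the first case and $\theta\le\frac34$ in the second. DTS can also be made safe by lowering $\gamma$ to order $1/\tau$, but Theorem 1 then uses order $\tau\sqrt n$ steps. Tapered update at $\gamma=1$ uses $\lceil\sqrt n\rceil$.

| Rule | Latency hidden | Safe learning rates in $(0,1]$ |
|---|---|---|
| Synchronous or temporally sparse | none | all |
| Delayed | $\tau$ | below $(4.603\ldots+o(1))/\tau$ |
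| DTS, any $p$ | $\tau$ | below $\Theta(1/\tau)$ |
| Best rule of span $R$ | $\tau$ | below $1/\big(\frac12+\Theta(\tau^3/R^2)\big)$ |

Table 1: Worst-case generalization thresholds, with $L=1$.

## 5 CONCLUSION

On smooth convex losses, one spectral constant decides whether linear error compensation preserves generalization in the worst case. Abrupt compensation forces the learning rate down in proportion to the delay. Gradual compensation avoids this, and at $\gamma=1/L$ its optimal span has order $\tau^{3/2}$. We have not treated momentum, the boundary case $\gamma L\lambda=1$, or upper bounds with mini-batches.

# A APPENDIX

## A.1 CONNECTION TO ABSOLUTE STABILITY

Eq. (1) is a linear system in feedback with a gradient map. The condition $\gamma\lambda<1$ is the circle criterion for this loop, and the proof of Theorem 3 uses a multiplier of Zames–Falb type. See Lessard et al. (2016) for these tools in optimization. Such criteria are sufficient conditions for stability. Theorem 2 shows that for generalization the circle criterion is also necessary, apart from the boundary case. The proofs use no results from control theory.

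## A.2 THEORETICAL JUSTIFICATION

We stack the workers, $w_k=(w_{k,j})_j$, and use the inner product $\langle u,v\rangle=\frac1J\sum_j\langle u_j,v_j\rangle$. Averages and deviations are then orthogonal, so $\|g_k\|^2=\|\bar g_k\|^2+\|q_k\|^2$. Set $g_k=0$ for $k<0$.

Any sequences that obey (1) from a common start $w_0$ satisfy $\bar w_{k+1}=\bar w_k-\gamma\bar g_k$ and $w_k-\bar w_k=-\gamma\sum_iA_{ki}q_i$. Hence

$$\sum_{k<N}\langle g_k,w_k\rangle=\frac{\|w_0\|^2-\|\bar w_N\|^2}{2\gamma}+\frac\gamma2\sum_{k<N}\|\bar g_k\|^2-\gamma\sum_{k<N}\sum_iA_{ki}\langle q_k,q_i\rangle.\tag{2}$$

By the definition of $\lambda$, applied to each coordinate, the last two terms total at most $\theta\sum_{k<N}\|g_k\|^2$.

Any two triples (point, gradient, value) of a convex 1-smooth function satisfy

$$f_a-f_b-\langle g_b,w_a-w_b\rangle-\tfrac12\|g_a-g_b\|^2\ge0.\tag{3}$$

We call the left side the *slack*. Adding (3) to its reverse gives cocoercivity: $\langle g_a-g_b,w_a-w_b\rangle\ge\|g_a-g_b\|^2$.

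### A.2.1 PROOF OF THEOREM 1

Put $\Lambda=1+\gamma\|A\|$. In this subsection $C$ depends only on an upper bound for $\theta$ that is less than 1.

**Lemma A.1.** *Let $(w_k,g_k)$ obey (1), and suppose $\langle g_k-\xi_k,w_k\rangle\ge\|g_k-\xi_k\|^2$ for $k<N$. Put $X_1=\sum_{k<N}\|\bar\xi_k\|$, $X_2^2=\sum_{k<N}\|\xi_k\|^2$ and $W=\max_{k\le N}\|\bar w_k\|$. Then*

$$W^2/\gamma+\sum_{k<N}\|g_k\|^2\le C\big(\|w_0\|^2/\gamma+\gamma X_1^2+\Lambda^2X_2^2\big).$$

*Proof.* Let $U=\sum_{k<N}\langle g_k-\xi_k,w_k\rangle$, a sum of nonnegative terms. Then $(\sum_k\|g_k\|^2)^{1/2}\le\sqrt U+X_2$. Also

$$\sum_{k<N}\|w_k-\bar w_k\|^2\le\Lambda^2\sum_{k<N}\|g_k\|^2.\tag{4}$$

Apply (2) at each horizon up to $N$, and split $\langle\xi_k,w_k\rangle$ into its average and deviation parts. This shows that both $U$ and $W^2/(2\gamma)$ are at most

$$B=\frac{\|w_0\|^2}{2\gamma}+\theta(\sqrt U+X_2)^2+WX_1+\Lambda X_2(\sqrt U+X_2).$$

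Substituting these two bounds into $B$ gives

$$(1-\theta)B\le\frac{\|w_0\|^2}{2\gamma}+\sqrt B\big(\sqrt{2\gamma}X_1+3\Lambda X_2\big)+2\Lambda X_2^2.$$

Solving this quadratic inequality in $\sqrt B$ proves the lemma. ∎

Let $\varepsilon=n^{-1/2}+\Lambda^2/m$, and note that $\sqrt n\le\gamma N\le2\sqrt n$.

*Training loss.* Apply the lemma to $(w_k-w^*,g_k)$ with $\xi_{k,j}=\nabla f_j(w^*)$. Its hypothesis is cocoercivity. Since $\nabla F(w^*)=0$, we have $\mathbb EX_1^2\le N^2/n$ and $\mathbb EX_2^2\le N/m$. Thus $\mathbb E\sum_k\|g_k\|^2\le CN\varepsilon$. Convexity and (2) give

$$\frac1{NJ}\sum_{k,j}\mathbb Ef_j(w_{k,j})-F^*\le\frac1N\,\mathbb E\sum_k\langle g_k,w_k-w^*\rangle\le C\varepsilon.$$

*Stability.* Replace one example $z$ of worker $j$ by an independent copy, and mark the new run with primes. Apply the lemma to $(w_k-w_k',g_k-g_k')$ with $\xi_{k,j}=\nabla f_j(w'_{k,j})-\nabla f_j'(w'_{k,j})$, and with $\xi_k$ zero on the other workers. Here $X_1\le2N/n$ and $X_2^2\le4N/(nm)$, so the right side of the lemma is at most $CN\varepsilon/n$. By (4),

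$$\frac1N\sum_{k<N}\|w_{k,j}-w'_{k,j}\|^2\le C\Big(\frac{\gamma N}{n}+\frac{J\Lambda^2}{n}\Big)\varepsilon\le C\varepsilon^2.$$

Now $\mathbb EF(w_{k,j})=\mathbb E\,\ell(w'_{k,j},z)$, and $\ell$ is 1-Lipschitz. Averaging over $k$, $z$ and $j$ gives $\frac1{NJ}\sum_{k,j}\mathbb E[F(w_{k,j})-f_j(w_{k,j})]\le C\varepsilon$. Add the training bound and apply Jensen's inequality. ∎

### A.2.2 PROOF OF THEOREM 2

We first build losses that change with time. They record which worker holds which example, move all workers slightly in a direction that encodes this information, and amplify that movement. An extra coordinate, acting as a clock, then turns them into one fixed loss. Constants depend only on $A$ and $\gamma$.

The first lemma is the interpolation theorem of Taylor et al. (2017), with a gradient bound added.

**Lemma A.2.** *Suppose a family of triples $(w_a,g_a,f_a)$ satisfies (3) for all ordered pairs, and $\|g_a\|\le G\le\infty$. Then some convex, 1-smooth, $G$-Lipschitz function has these gradients and values.*

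*Proof.* Define $\varphi(g)=\sup_b\{\langle w_b,g\rangle-f_b+\frac12\|g-g_b\|^2\}$ for $\|g\|\le G$, and $\varphi=\infty$ elsewhere. This function is closed and 1-strongly convex. By (3), the supremum at $g_a$ is attained at $b=a$. So $\varphi(g_a)=\langle w_a,g_a\rangle-f_a$ and $w_a\in\partial\varphi(g_a)$. The convex conjugate $\varphi^*$ is the required function. ∎

**Lemma A.3 (clock).** *Let $T\ge1$, $0<r_0\le\dots\le r_T$, $\Sigma=\sum_{k=1}^Tr_k^2$ and $V=22\sqrt\Sigma/\gamma$. There are speeds $V=v_0\ge\dots\ge v_T\ge V/2$ with the following property. Put $x_k=\gamma\sum_{i<k}v_i$ and $x^*=x_T+v_T$. For any convex 1-smooth $\psi_0,\dots,\psi_T$ with $\psi_k(0)=0$ and $\|\nabla\psi_k(0)\|\le r_k$, there is a convex, 1-smooth, $2V$-Lipschitz function $\ell(x,y)$ such that:*

*(a) $\nabla\ell(x_k,y)=(-v_k,\nabla\psi_k(y))$ for $k<T$ and $\|y\|\le r_k$;*

*(b) $\ell$ has the value and gradient of $\frac12(x^*-x)^2+\psi_T(y)$ for $x_T\le x\le x^*$ and $\|y\|\le r_T$.*

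*Proof.* Let $\beta_i=r_{i+1}^2/(2\Sigma)$ and $v_{i+1}=(1-\gamma\beta_i)v_i$ for $i<T$. Since $\sum_i\beta_i=\frac12$, we have $v_T\ge V/2$. Define a $C^1$ function $\chi$ on $[0,x^*]$ by $\chi(x^*)=\chi'(x^*)=0$, with $\chi''=\beta_i$ on $(x_i,x_{i+1})$ and $\chi''=1$ on $(x_T,x^*)$. Then $\chi'(x_k)=-v_k$.

At each point in (a) or (b), prescribe the value and gradient of $\chi(x)+\psi_k(y)$, taking $k=T$ in (b). These gradients have norm at most $V+2r_T\le2V$. The slack of a pair of points is the sum of an $x$-part and a $y$-part. For clock positions $a$ and $b$, the $x$-part is

$$\int_b^a\big(\chi'(x)-\chi'(b)\big)\big(1-\chi''(x)\big)\,dx\ge0.$$

If the two points have the same index $k$, the $y$-part is nonnegative too.

Otherwise let $i+1$ be the larger index and put $r=r_{i+1}$. The interval $[x_i,x_{i+1}]$ lies between $a$ and $b$. It alone contributes at least $\frac12\beta_i(1-\beta_i)\gamma^2v_i^2\ge\frac{484}{32}r^2>15r^2$ to the integral, and the rest contributes a nonnegative amount. At both points $\|y\|\le r$, $\|\nabla\psi\|\le2r$ and $|\psi|\le\frac32r^2$, so the $y$-part is at least $-(3+4+8)r^2$. Lemma A.2 applies. ∎

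The next lemma is where $\gamma\lambda>1$ enters. Give the workers labels $\sigma_j\in\{-1,0,1\}$ that sum to zero, with at most one label equal to zero.

**Lemma A.4 (pulse).** *There are constants $\kappa>0$, $\rho_0>1$ and $P>R$, with $P$ a multiple of $p$, and vectors $G_{k,\sigma}\in\mathbb R^2$ of norm at most 1 that vanish for $k\ge P-R$, with the following property. Run (1) from $(1,0)$ with gradients $G_{k,\sigma_j}$, and call the states $X_{k,\sigma_j}$. For $k\le P$ these have norm at most 2 and a positive first coordinate. Moreover,*

$$\langle G_{k,\sigma},X_{k,\sigma}-G_{k,\sigma}\rangle\ge\kappa\quad(0\le k<P-R),\qquad X_{P,\sigma}=(\rho,0)\ \text{ for a common }\rho\ge\rho_0.$$

*Proof.* For a finitely supported $\alpha$, put $e_k=-\gamma\sum_iA_{ki}\alpha_i$ and $\pi_k=\alpha_k(e_k-\alpha_k)$. Since $\gamma\lambda>1$, some $\alpha$ has $\sum_k\pi_k>0$. Shift it by a multiple of $p$ so that its support lies in $[0,P_0)$, where $P=P_0+R$ is a multiple of $p$. Scale it so that $\sum_k\pi_k=3P_0$. For $0\le k<P_0$ and small $\eta>0$, set

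$$G_{k,\sigma}=\big(\eta^2(1-\sigma^2\pi_k),\ \eta\sigma\alpha_k\big).$$

The labels sum to zero, so $X_{k,\sigma}=(1+O(\eta^2),\ \eta\sigma e_k)$, uniformly in $J$. Hence

$$\langle G_{k,\sigma},X_{k,\sigma}-G_{k,\sigma}\rangle=\eta^2(1-\sigma^2\pi_k)+\eta^2\sigma^2\pi_k+O(\eta^4)=\eta^2+O(\eta^4).$$

At time $P$ all errors have been removed. So every worker is at $(\rho,0)$, where $\rho=1+\gamma\eta^2P_0\big(\frac3J\sum_j\sigma_j^2-1\big)$. As $\frac1J\sum_j\sigma_j^2\ge\frac23$, we get $\rho\ge1+\gamma\eta^2P_0$. Now fix $\eta$ small enough. ∎

**Data.** Examples are uniform on $Z=\{1,\dots,n^3\}$. With probability at least $1-1/n$ they are distinct, and we assume this from now on.

A *layout* $\Pi$ is an unordered family of $J$ disjoint $m$-subsets of $Z$. Write $z\in\Pi$ if $z$ lies in one of them. For each layout, fix labels $\sigma$ for its sets, as above. There are at most $n^{3n}$ layouts. By Hoeffding's inequality for random sign vectors and a union bound, there are unit vectors $u_\Pi\in\mathbb R^{d'}$, with $d'=O(n\log n)$, such that

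$$|\langle u_\Pi,u_{\Pi'}\rangle|\le\min\{\kappa/3,1/2\}\qquad(\Pi\ne\Pi').$$

Put $U_\Pi=(1,0)\otimes u_\Pi$.

The variable is $y=(\mathbf c,o)$ with $o\in\mathbb R^2\otimes\mathbb R^{d'}$. The block $\mathbf c$ consists of vectors $a^{(i)}\in\mathbb R^Z$ and matrices $M^{(i)}\in\mathbb R^{Z\times Z}$ for $0\le i<s$. We define losses $\psi_k(y,z)$ and follow the run that uses $\psi_k$ at step $k$. Losses not specified below are zero. The scale $\epsilon>0$ is chosen later.

**Stage 1: recording the layout.** Let $\mathbf e_z$ be the standard basis of $\mathbb R^Z$. For $0\le k\le s$, set

$$\psi_k(y,z)=-\epsilon\langle a^{(k)},\mathbf e_z\rangle+\tfrac14\|a^{(k-1)}-M^{(k-1)}\mathbf e_z\|^2,$$

omitting the first term at $k=s$ and the second at $k=0$. These functions are convex and 1-smooth.

Let $\mu_{k,j}$ be the average of $\mathbf e_z$ over the batch of worker $j$ at step $k$. Since $A_{k+1,k}=1$, at step $k+1$ this worker has $a^{(k)}=\gamma\epsilon\mu_{k,j}$ and $M^{(k)}=0$. So at time $k_1=s+R+1$ all workers share one value of $\mathbf c$, in which

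$$M^{(k)}=\frac{\gamma^2\epsilon}{2J}\sum_j\mu_{k,j}\mu_{k+1,j}^{\top}.$$

Join $z$ to $z'$ whenever some $M^{(k)}_{zz'}\ne0$. On the vertices that occur, the connected components of this graph are exactly the local datasets. Thus the support of $\mathbf c$ determines the layout $\Pi(\mathbf c)$. Each nonzero matrix entry is at least $\delta=\gamma^2\epsilon/(2n^2)$. Hence attainable values of $\mathbf c$ have norm at least $\delta$, and two of them with different layouts are at least $\delta$ apart.

**Stage 2: the initial displacement.** Let $\psi_{k_1}$ interpolate the zero triple and the triples

$$\Big((\mathbf c,0),\ \big(\tfrac12\mathbf c,-\tfrac\delta4U_{\Pi(\mathbf c)}\big),\ \tfrac14\|\mathbf c\|^2\Big),$$

for all $\mathbf c$ attainable with distinct examples and admissible batches. The slack of a pair is $\frac18\|\mathbf c-\mathbf c'\|^2$ minus half the squared difference of their $o$-gradients. The subtracted term is zero for equal layouts and at most $\delta^2/8$ otherwise. So Lemma A.2 applies.

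Let $T_0$ be the first multiple of $p$ after $k_1+R$. At time $T_0$ every worker has $o=Y_0U_\Pi$, where $Y_0=\gamma\delta/4$ and $\Pi$ is the true layout.

**Stage 3: amplification.** Put $Y_\nu=\rho^\nu Y_0$. Consider the time $T_0+\nu P+k$, where $0\le\nu<K$ and $0\le k<P-R$. At this time the loss of $z$ depends only on $o$. It interpolates the zero triple and, for each layout $\Pi\ni z$, the triple

$$\big(Y_\nu X_{k,\sigma}\otimes u_\Pi,\ \ Y_\nu G_{k,\sigma}\otimes u_\Pi,\ \ \tfrac12Y_\nu^2\|G_{k,\sigma}\|^2\big),$$

where $\sigma$ is the label of the set of $\Pi$ that contains $z$.

Each value here is half the squared gradient norm. So the slack of a pair $(a,b)$ equals $\langle g_b,w_b-g_b\rangle-\langle g_b,w_a-g_a\rangle$. This vanishes if $b$ is the zero triple. Otherwise, for $a\ne b$, it is at least $Y_\nu^2(\kappa-3\cdot\kappa/3)=0$. The losses therefore exist.

All examples of one worker carry the same label, so the run follows Lemma A.4 whatever the batches are. After $K$ pulses every worker has $o=YU_\Pi$, where $Y=Y_K$.

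**Stage 4: the penalty.** Let $H=\lceil4/\gamma\rceil$ and $T=T_0+KP+H$. Set

$$\psi_T(y,z)=\tfrac12\operatorname{dist}(o,\mathcal C_z)^2,\qquad \mathcal C_z=\{o:\langle U_{\Pi'},o\rangle\le Y/2\ \text{ for all }\Pi'\not\ni z\}.$$

This function is convex and 1-smooth. Its value and gradient vanish at $o=0$, and also at $o=YU_\Pi$ if $z\in\Pi$. If $z\notin\Pi$, the projection of $YU_\Pi$ onto $\mathcal C_z$ is $\frac Y2U_\Pi$. The value at $YU_\Pi$ is then $Y^2/8$, and the gradient is $\frac Y2U_\Pi$.

**Parameters.** Along the run, Stage 1 gradients have norm at most $2\epsilon$, and Stage 2 only shrinks $\mathbf c$. So $\|\mathbf c\|\le C_1s\epsilon$ at all times, for a constant $C_1\ge1$. Let $\nu(k)$ be the number of pulses completed by time $k$, and set $r_k=C_1s\epsilon+2Y_{\nu(k)}$. These radii bound the iterates, and the hypotheses of Lemma A.3 hold.

Take the least $K$ with $Y\ge s\epsilon\sqrt T$. Since $Y_0=\gamma^3\epsilon/(8n^2)$, this $K$ does not depend on $\epsilon$ and is $O(\log(ns))$. Thus $T=O(s+\log n)$. Summing a geometric series gives $\Sigma=O(Ts^2\epsilon^2+Y^2)=O(Y^2)$. The speed $V$ is proportional to $\epsilon$, so we may choose $\epsilon$ with $(T+1)V=1$. Then $Y=\Omega(1/T)$.

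For each $z$, Lemma A.3 now gives a convex, 1-smooth, 1-Lipschitz loss $\ell(\cdot,z)$. All these losses have zero value and gradient at $w^*=(x^*,0)$, and $x^*\le1$. So $\ell\ge0$, $F^*=0$, and Assumption 1 holds.

**The run.** By induction, at each step $k\le T$ all workers have $x=x_k$, and their $y$-coordinates follow the run described above. After step $T$, the common $y$ stays fixed and $x^*-x$ is multiplied by $1-\gamma$ at each step. Each training loss then equals $\frac12(x^*-x)^2$. This proves (i).

For $z\notin\Pi$, the loss lies above its tangent planes at the limit point and at $(x_T,0)$. These are

$$\ell_1=\tfrac18Y^2+\tfrac12Y\big(\langle U_\Pi,o\rangle-Y\big),\qquad \ell_2=\tfrac12v_T^2+v_T(x_T-x).$$

At iterates with $k\ge T-H$, we have $\ell_1=Y^2/8$ and $\ell_2\ge-v_T^2/2$. At earlier iterates $\langle U_\Pi,o\rangle\ge0$, so $\ell_1\ge-3Y^2/8$, while $\ell_2\ge H\gamma v_T^2\ge4v_T^2$.

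Put $\omega=Y^2/(8v_T^2)$, which is at most 1 because $v_T\ge V/2\ge Y$. The affine function $\ell_1+\omega\ell_2$ is at least $Y^2/16$ at every iterate, and hence on their convex hull. On that hull, $\ell(\cdot,z)\ge Y^2/32$ for all $z\notin\Pi$. Such $z$ have probability at least $\frac12$, so $F\ge Y^2/64$. This proves (ii). ∎

### A.2.3 PROOF OF THEOREM 3

Constants depend only on $\tau$ and $\gamma$. We may assume $m$ is large, because $F(\hat w)-F^*\le2K^2+1$ always.

Put $d_k=q_k-q_{k-\tau}$, so that $w_{k+1}-w_k=-\gamma(\bar g_k+d_k)$. Fix an integer $H\ge\tau$ with $H\gamma(1-\gamma)/2\ge2\tau^2+1$. Let $b_k=\sum_{|i-k|\le2H}\|g_i\|^2$, and note that $b_k\le C$.

**Lemma A.5.** *For all $0\le k_0\le N$,*

$$\sum_{k_0\le k<N}\|d_k\|^2\le C(b_{k_0}+b_N),\tag{5}$$

$$-\sum_{k<N}\sum_{l=1}^\tau\langle q_k,q_{k-l}\rangle\le\frac12\sum_{k<N}\|q_k\|^2+2\tau^2\sum_{k<N}\|d_k\|^2+Cb_N.\tag{6}$$

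*Proof.* The *symbol* of a form $\mathcal Q_k=\sum_{|r|,|r'|\le H}c_{rr'}\langle q_{k+r},q_{k+r'}\rangle$ is the function $\operatorname{Re}\sum c_{rr'}\zeta^{r-r'}$ on $|\zeta|=1$. If the symbol is nonnegative, then for any integers $k_0\le N$,

$$\sum_{k_0\le k<N}\mathcal Q_k\ge-C(b_{k_0}+b_N).\tag{7}$$

To see this, set $q$ to zero outside $[k_0,N)$ and sum over all $k\in\mathbb Z$. The result is nonnegative by Parseval's identity. Only terms with $k$ within $H$ of $k_0$ or $N$ have been changed or added.

Write $\omega=1-\zeta^{-\tau}$, $\phi=\sum_{l=1}^\tau\zeta^{-l}$ and $\mu=\min\{|\phi|,|\phi-\tau|\}$. We have $|\phi|\,|1-\zeta|=|\omega|$ and $|\phi-\tau|\le\tau^2|1-\zeta|$. Also $\max\{|\phi|,|\phi-\tau|\}\ge\tau/2$. Together these give $\mu\le2\tau|\omega|$. Hence $\operatorname{Re}\phi\ge-\mu\ge-\frac12-2\tau^2|\omega|^2$. Now (6) follows from (7) with $k_0<-2H$, for which $b_{k_0}=0$.

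For (5), apply (3) to the stacked function $\frac1J\sum_jf_j(w_j)$. Use the pairs of times $(i,i+1)$ for $k\le i<k+H$, and the pair $(k+H,k)$. The function values cancel in the sum, leaving

$$\sum_{i=k}^{k+H-1}\Big[\gamma\langle g_{i+1}-g_k,\bar g_i+d_i\rangle+\tfrac12\|g_{i+1}-g_i\|^2\Big]+\tfrac12\|g_{k+H}-g_k\|^2\le0.\tag{8}$$

Split the left side into its average and deviation parts. By the identity

$$2\langle\bar g_{i+1}-\bar g_k,\bar g_i\rangle=\|\bar g_{i+1}\|^2-\|\bar g_k\|^2-\|\bar g_{i+1}-\bar g_i\|^2+\|\bar g_k-\bar g_i\|^2,$$

the average part is at least $\frac\gamma2\sum_i(\|\bar g_{i+1}\|^2-\|\bar g_k\|^2)$. Summed over $k_0\le k<N$, this telescopes to at least $-Hb_{k_0}$.

The deviation part has symbol

$$H\Big[\gamma\operatorname{Re}(\bar\zeta\omega)+\tfrac12|1-\zeta|^2\Big]+\Big[\gamma\operatorname{Re}\big(\phi(1-\zeta^H)\big)+\tfrac12|1-\zeta^H|^2\Big].$$

Since $\operatorname{Re}(\bar\zeta\omega)\ge\frac12|\omega|^2-|1-\zeta||\omega|$, the first bracket is at least $\frac12\gamma(1-\gamma)|\omega|^2$. Replacing $\phi$ by $\phi-\tau$ can only lower the second bracket. Completing the square for either choice shows that it is at least $-\mu^2/2\ge-2\tau^2|\omega|^2$. The symbol is therefore at least $|\omega|^2$, which is the symbol of $\|d_k\|^2$. Summing (8) and applying (7) gives (5). ∎

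We now compare the run with population gradient descent, $x_{k+1}=x_k-\gamma\nabla F(x_k)$, as Amir et al. (2022) do for a single worker. Take $x_0\in\{0,w^*\}$. Put $h_k=g_k-\nabla F(x_k)$ and $\xi_{k,j}=\nabla f_j(x_k)-\nabla F(x_k)$. As $x_k$ is deterministic, $\mathbb E\|\xi_k\|^2\le1/m$.

The pair $(w_k-x_k,h_k)$ obeys (1) with the same deviations $q_k$. Since $A_{ki}\in\{0,1\}$,

$$\|w_k-x_k\|\le\|x_0\|+\sum_{i<k}\|h_i\|\le1+2k.\tag{9}$$

Cocoercivity gives $\langle h_k-\xi_k,w_k-x_k\rangle\ge\|h_k-\xi_k\|^2$. Hence $\langle h_k,w_k-x_k\rangle\ge\|h_k\|^2-(2k+5)\|\xi_k\|$. Inserting this and (6) into (2) yields

$$\mathbb E\Big[\|\bar w_N-x_N\|^2+\sum_{k<N}\|h_k\|^2\Big]\le C\Big(\|x_0\|^2+\mathbb E\sum_{k<N}\|d_k\|^2+\mathbb Eb_N+\frac{N^2}{\sqrt m}\Big).\tag{10}$$

First take $x_0=w^*$, so that $h_k=g_k$, and take $N=3K^2$. By (5) with $k_0=0$, the right side of (10) is at most $C$. So $\mathbb E\sum_{k<3K^2}\|g_k\|^2\le C$, and the average of $\mathbb Eb_N$ over $K^2\le N<2K^2$ is at most $C/K^2$.

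Next take $x_0=0$. Gradient descent satisfies the standard bound $F(x_k)-F^*\le1/(2\gamma k)$. Its gradient norms do not increase, and step $i$ lowers $F$ by at least $\frac\gamma2\|\nabla F(x_i)\|^2$. Summing over $k/2\le i\le k$ gives $\|\nabla F(x_k)\|\le C/k$.

By smoothness and (9), $\|h_k\|\le\|\xi_k\|+\sum_{i<k}\|h_i\|$. Induction gives $(\mathbb E\|h_k\|^2)^{1/2}\le2^km^{-1/2}$. Thus $\mathbb E\|q_k\|^2\le\mathbb E\|h_k\|^2\le Cm^{-1/2}$ for $k\le K+2H$. It follows that $\mathbb Eb_K+\mathbb E\sum_{k<K}\|d_k\|^2\le C/K^2$.

Now use (5) with $k_0=K$ in (10), and average over $K^2\le N<2K^2$. The average of $\mathbb E\|\bar w_N-x_N\|^2$ is at most $C/K^2$. Smoothness gives

$$F(\bar w_N)-F^*\le2\big(F(x_N)-F^*\big)+\|\bar w_N-x_N\|^2,$$

and Jensen's inequality completes the proof. ∎

### A.2.4 PROOF OF PROPOSITION 1

Let $B_r$ be the sum of $\alpha$ over the block $[rp,(r+1)p)$, and $B_r'$ the sum over its first $\tau$ indices. If $p>\tau$, then

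$$\sum_{k,i}A_{ki}\alpha_k\alpha_i=\sum_r\Big(\tfrac12B_r^2+B_rB'_{r+1}\Big)-\tfrac12\|\alpha\|^2\ge-\tfrac12\sum_r(B_r')^2-\tfrac12\|\alpha\|^2\ge-\tfrac{\tau+1}2\|\alpha\|^2.$$

This includes the case $\tau=0$. If $p\le\tau$, the span is below $2\tau$, so $\lambda\le\|A\|\le2\tau$.

For the lower bound, let $h=\lceil\tau/3\rceil$. Give $\alpha$ the values $1,-\sqrt2,1$ on the disjoint intervals $[-h,-1]$, $[h-1,2h-2]$ and $[\tau,\tau+h-1]$. Two indices in the same or adjacent intervals are at most $\tau$ apart, so their entry of $A$ is 1. Entries between the two outer intervals are 0. Hence $\|\alpha\|^2=4h$ and $2\sum A_{ki}\alpha_k\alpha_i+4h=4(1-\sqrt2)h^2$. This gives $\lambda\ge\frac12+\frac{\sqrt2-1}2h\ge\frac12+\frac\tau{15}$.

For $p=1$ we have

$$\sum_{l=1}^\tau\cos lx=\frac{\sin((\tau+\frac12)x)}{2\sin(x/2)}-\frac12.$$

Put $x=u/\tau$ and divide by $\tau$. The result tends to $\sin(u)/u$ uniformly for bounded $u$. Its absolute value is at most $\frac\pi{2u}+\frac1{2\tau}$ for $0<u\le\pi\tau$. So its minimum converges to that of $\sin(u)/u$. ∎

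### A.2.5 PROOF OF THEOREM 4

*Lower bound.* The function $\lambda(\cdot)$ is convex and invariant under shifts of time. Averaging the $p$ shifts of $A$ thus gives a rule $(a_{k-i})$ with the same latency and span and no larger $\lambda$. With $\lambda=\lambda(A)$, it follows that

$$\mu(x)=2\lambda+2\sum_{l=1}^Ra_l\cos lx\ge0.$$

Write $\zeta=e^{\mathrm ix}$, and let $\int$ denote the average over $x$. Since $a_1=\dots=a_\tau=1$, every real polynomial $Q=\sum_iQ_i\zeta^i$ of degree at most $\tau$ satisfies

$$\int|Q|^2\mu=Q(1)^2+(2\lambda-1)\sum_iQ_i^2.$$

Take $Q=\sum_{i=0}^{\tau-1}(i+1)(\tau-i)\zeta^i$ and put $S=Q(1)=\tau(\tau+1)(\tau+2)/6$. The polynomial $(1-\zeta)Q$ has coefficients $\tau-2i$ for $0\le i\le\tau$, and their squares sum to $2S$. So $\nu=|Q|^2\mu$ satisfies $\int|1-\zeta|^2\nu=2S(2\lambda-1)$. In particular $2\lambda\ge1$, and hence $\int\nu\ge S^2$.

Fejér's inequality (Fejér, 1916) states that a nonnegative trigonometric polynomial $\nu$ of degree at most $d$ satisfies $\int\nu\cos x\le\cos\frac\pi{d+2}\int\nu$. Here $d=R+\tau-1$. Since $|1-\zeta|^2=2-2\cos x$, we obtain

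$$\lambda-\frac12\ge\frac S2\Big(1-\cos\frac\pi{R+\tau+1}\Big)\ge\frac{\tau^3}{24R^2}.$$

The last step uses $R+\tau+1\le3R$ and $1-\cos x\ge9x^2/(2\pi^2)$ on $[0,\pi/3]$.

*Upper bound.* Put $\hat a_l=\sum_iy_iy_{i+l}$. Then

$$\tfrac12+\sum_{l=1}^R\hat a_l\cos lx=\tfrac12\Big|\sum_iy_i\zeta^i\Big|^2\ge0.$$

Tapered update differs from $\hat a$ only for $l\le\tau$, so $\lambda\le\frac12+\sum_{l=1}^{\tau}(1-\hat a_l)$. On the support of $y$ we have $y_{i-1}+y_{i+1}=2y_i\cos\frac\pi{R+2}$, which gives $\hat a_1=\cos\frac\pi{R+2}$. The number $2(1-\hat a_l)$ is the squared distance from $y$ to its shift by $l$. By the triangle inequality,

$$1-\hat a_l\le l^2(1-\hat a_1)\le\frac{\pi^2l^2}{2R^2}.$$

Summing over $l\le\tau$ gives $\lambda\le\frac12+5\tau^3/R^2$. ∎
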